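# Equilibrium selection among imitators through entrance fees and optional participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entrance fee is the same for all participants, so it changes no payoff difference within a game. Sasaki (2014) argued that such a fee, combined with the freedom to stay out, nevertheless selects cooperation in a public good game with institutional punishment. We prove selection theorems for general finite symmetric games, which the fee-setting institution need not know. A population of $M$ players evolves by mutation and by a linear imitation rule whose mean dynamics is the replicator equation. Staying out yields zero, and the game requires a quorum of $q\ge2$ participants. Let $W$ be the supremum of the long-run payoffs guaranteed by sets that are stable under the replicator dynamics, uniformly in the level of participation, and assume $W>0$. First, suppose that payoffs do not depend on the level of participation and that the mutation rate vanishes subexponentially. Then every fixed fee below $W$ yields, in the long run and as $M\to\infty$, full participation and welfare above the fee. Second, suppose that the mutation rate is proportional to $1/M$. If the social optimum is stable, lowering the fee steadily to zero selects it. Whether or not the optimum is stable, one rule that observes only attendance secures average welfare of almost $W$ or more. Both procedures work whenever the available time is large compared with $M^{1-1/q}$ and subexponential in $M$. No bounded fee policy works on a shorter time scale, even with complete information.

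**Keywords:** evolutionary game theory · equilibrium selection · optional participation · entrance fees · finite populations

**Mathematics Subject Classification:** 91A22 · 91A26 · 60J28

## 1 Introduction

A joint enterprise often admits several self-enforcing conventions, some much better than others. Evolution gives little reason to expect the best one. In the standard stochastic models, it favors risk dominance over payoff dominance [1–3]. In a large well-mixed population, leaving an established convention takes a time exponential in the population size [4]. Substantial noise can shorten this time, but it again favors the risk-dominant convention [5].

Several remedies are known. A planner can steer behavior with payments that depend on the actions taken [6–9], even in a game that must first be learned [8]. Players who follow a specially designed learning rule can find the best pure equilibrium of a generic game [10]. Signaling and migration can lead to efficiency in coordination games [11–13]. Experiments point to a simpler instrument, namely charging for the right to play [14,15]. Its effect has been explained, for particular coordination games, by tacit communication, loss avoidance, and the adaptation of beliefs [15–17].

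Optional participation has its own history in the study of cooperation [18,19]. Sasaki et al. [20] combined it with an entrance fee and institutional incentives, and Sasaki [21] classified the resulting replicator dynamics of cooperators, defectors, and non-participants. Under punishment, defection drives the players out, and small perturbations of the empty state can then lead them to cooperation. Sasaki interpreted this as equilibrium selection without communication. He also noted that the model offers only a narrow list of strategies and relies on a third party that controls both incentives and membership. This raises the question of what control of the entrance alone can achieve when the game is arbitrary and the third party cannot see what is being played.

Here we answer this question for a finite population of $M$ imitators with mutation rate $\mu$. Our benchmark $W$, assumed positive, is the supremum of the long-run payoffs guaranteed by stable sets of the replicator dynamics (Sect. 2.3). For groups of fixed size, it is at least the payoff of the best symmetric strict equilibrium. We make no assumption on the dynamics away from these sets, which may be cyclic or chaotic. Write $\tau=M^{1-1/q}$, where $q$ is the number of participants needed for a game. Thus $\tau=\sqrt M$ for the quorum of two used in [20,21].

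1. If payoffs do not depend on the level of participation and $\mu\to0$ subexponentially, any fixed fee below $W$ asymptotically gives full participation and welfare above the fee in the stationary distribution (Theorem 1).
2. If $M\mu$ is fixed and the social optimum is stable, a fee that falls linearly to zero over $T\gg\tau$ generations selects the optimum. The institution observes nothing (Theorem 2).
3. If $M\mu$ is fixed, a single rule based on attendance secures average welfare of almost $W$ or more in every game, over any subexponential horizon $T\gg\tau$ (Theorem 3).
4. For fixed $M\mu$, the time scale $\tau$ cannot be improved by any bounded fee policy, however well informed (Theorem 4).

The coordinates we use, and the idea of passing through the empty state, come from [20,21]. The proof of Theorem 1 compares the costs of entering and leaving a set, in the tradition of [22,23]. Renewed search after an unsatisfactory outcome also underlies [10], where it is built into the players' learning rule. Power-law time scales at non-hyperbolic equilibria are familiar from one-dimensional diffusions [24].

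## 2 Model

### 2.1 Optional games and payoffs

Each of $M$ players holds one of the strategies $0,1,\dots,k$, where $0$ is non-participation. Let $X_i$ be the number of $i$-players and $x_i=X_i/M$. We write
$$K=M-X_0,\qquad u=K/M,\qquad z=1-u,\qquad f=(X_1,\dots,X_k)/K .$$
The composition $f$ of the participants lies in the simplex $\Sigma$ and is defined for $K>0$. The state with $K=0$ is denoted by $\mathrm N$.

Groups of $n$ players are sampled with replacement. The participants in a group play a symmetric game if there are at least $q$ of them, where $2\le q\le n$. A participant therefore plays with probability
$$g(u)=\sum_{l=q-1}^{n-1}\binom{n-1}{l}u^l(1-u)^{n-1-l}.$$
With $\alpha=q-1$, we have $u^\alpha\le g(u)\le\binom{n-1}{\alpha}u^\alpha$.

Let $F_i(f,u)$ be the expected payoff of strategy $i\ge1$, given that the game takes place. It includes any rewards or penalties, but not the fee. Put $\bar F=\sum_if_iF_i$. For every finite game, these functions extend smoothly to $\Sigma\times[0,1]$, and we use only that they are Lipschitz. We call the payoffs *size-independent* if the $F_i$ do not depend on $u$. This always holds when $q=n$, and hence for all two-player games.

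As in [21], a participant pays the fee $\sigma$ when the game takes place. Thus
$$P_0=0,\qquad P_i=g(u)(F_i-\sigma),\qquad \bar P=\sum_i x_iP_i=\Omega-\sigma ug(u),\tag{1}$$
where $\Omega=ug(u)\bar F$ is the per capita *welfare*. Welfare counts fees as transfers. Returning them equally to all $M$ players would not change the dynamics.

The institution knows a positive bound $\sigma_{\max}>\max\bar F$. A *policy* is any predictable process $\sigma(t)$ with values in $[0,\sigma_{\max}]$.

### 2.2 Imitation and mutation

Put $B=\max|F_i|+\sigma_{\max}$ and fix $\lambda>B$. We use the linear pairwise comparison rule [25] with mutation. For $i\ne j$, one player switches from $j$ to $i$ at rate
$$X_j\Big[x_i\Big(\lambda+\frac{P_i-P_j}{2}\Big)+\mu\Big].\tag{2}$$
We call the unit of time a generation and put $\theta=M\mu$. The total jump rate is at most a constant times $K+\theta$. If $\mathcal L$ denotes the generator at the current fee, then
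$$\mathcal LX_i=X_i(P_i-\bar P)+\theta-(k+1)\mu X_i .\tag{3}$$
The number $K$ increases and decreases by one at the respective rates
$$b=Kz\Big(\lambda+\frac{g(\bar F-\sigma)}2\Big)+k\theta z,\qquad d=Kz\Big(\lambda-\frac{g(\bar F-\sigma)}2\Big)+\theta u.\tag{4}$$

As $M\to\infty$ and $\mu\to0$, the mean dynamics is the replicator equation $\dot x_i=x_i(P_i-\bar P)$. In terms of the *clock* $s(t)=\int_0^tg(u)\,dt'$, it reads
$$f_i'=f_i(F_i-\bar F),\qquad u'=u(1-u)(\bar F-\sigma).\tag{5}$$
The fee does not appear in the first equation.

We will see that the strength of selection relative to chance is measured by
$$\Lambda=Mu^q=Ku^\alpha=(K/\tau)^q,\qquad\text{where }\ \tau=M^{\alpha/q}.\tag{6}$$
Note that $u^{-\alpha}=\tau\Lambda^{-\alpha/q}$.

### 2.3 Stable sets and their values

A *path* is a solution $f(s)$ of the first equation in (5), driven by an arbitrary measurable function $u(s)\in[0,1]$. For a nonempty compact set $E\subset\Sigma$, let $E_\rho$ be its closed $\rho$-neighborhood in $\Sigma$.

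We call $E$ *stable* if it has a neighborhood $U=E_{\rho_0}$ with the following property. For every $\varepsilon>0$ there are $\rho\in(0,\rho_0]$ and $S_0$ such that

- all paths starting in $E_\rho$ stay in $E_\varepsilon$, and
- all paths starting in $U$ lie in $E_\varepsilon$ for $s\ge S_0$.

The *value* of $E$ and the benchmark $W$ are
$$w(E)=\liminf_{S\to\infty}\ \inf_{\text{paths from }U}\ \frac1S\int_0^S\bar F\,ds,\qquad W=\sup_{E\text{ stable}}w(E).$$
Since $\Sigma$ itself is stable, $W$ is well defined, and $W\le\max\bar F$. **We assume throughout that $W>0$**, so that some stable outcome is better than staying out.

For size-independent payoffs, stability is ordinary asymptotic stability in the compulsory game. It covers symmetric strict equilibria and the evolutionarily stable states of matrix games [26], whose value is their equilibrium payoff. It also covers attracting cycles and strange attractors. For size-dependent payoffs, a vertex of $\Sigma$ is stable if it is a strict equilibrium for each number $q,\dots,n$ of participants.

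We say that the game has a *stable optimum* $E$ if $E$ is stable and the set of maximizers of $\bar F$ is $E\times[0,1]$. In this case $w(E)=W=\max\bar F$.

## 3 Results

We first study the process near a stable set and near $\mathrm N$, and then turn to the global dynamics. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the game and on the parameters fixed in a statement, but not on $M$, the initial state, or the policy. All estimates are for sufficiently large $M$. Being uniform over policies, they also apply from any stopping time.

### 3.1 Growth near a stable set

In this subsection the constants do not depend on $\theta$. We cut the trajectory into *blocks*, each lasting $S$ units of the clock. Within a block, we compare $(f,u)$ with the solution of
$$\hat f_i'=\hat f_i\big(F_i(\hat f,u)-\bar F(\hat f,u)\big),\qquad \hat u'=\hat u(1-\hat u)\big(\bar F(\hat f,u)-\sigma\big)\tag{7}$$
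that has the same initial values. Here $u$ and $\sigma$ are those of the actual process, so $\hat f$ is a path. Both $\hat u$ and $1-\hat u$ change by a factor of at most $e^{BS}$ during the block.

Given $\xi\in(0,1]$, call the block *good* if it is completed and
$$|f-\hat f|+|\log(u/\hat u)|\le\xi$$
throughout. In a good block that starts from $u_0$, the value of $u$ stays within a constant factor of $u_0$. The block therefore takes between $cu_0^{-\alpha}$ and $Cu_0^{-\alpha}$ generations.

**Lemma 1.** *Fix $S$ and $\xi$. Under any policy, a block that starts with $\Lambda\ge C(1+\theta)$ is good with probability at least $1-Ce^{-c\Lambda}$.*

The proof is in Appendix A. We use the lemma to show that a sufficiently large minority, playing near a profitable stable set, takes over the population.

**Lemma 2.** *Let $E$ be stable, with neighborhood $U$, and fix $\gamma>0$ and $\varepsilon\in(0,1)$. Suppose that $\sigma\le w(E)-\gamma$ whenever $X_0\ge\tau$. Start with $f\in U$, participation $u_0$, and $\Lambda_0=Mu_0^q\ge C(1+\theta)$. Then, with probability at least $1-Ce^{-c\Lambda_0}$,*
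$$f(t)\in E_\varepsilon\quad\text{and}\quad u(t)\ge1-\varepsilon\qquad\text{for all }t\in[Cu_0^{-\alpha},e^{cM}].$$

*Proof.* Choose $\rho\le\rho_0$ such that paths from $E_\rho$ stay in $E_{\varepsilon/2}$. Choose $S\ge1$ such that every path from $U$ lies in $E_{\rho/2}$ at time $S$ and satisfies
$$\int_0^S\bar F\,ds\ge(w(E)-\gamma)S+\log2 .$$
Put $\eta=\varepsilon e^{-BS}/2$. Take $\xi\le\min(\rho,\varepsilon)/2$ so small that $e^{BS}\xi\le\eta/4$ and $\kappa:=2e^{-\xi}/(2-\eta)>1$.

Consider a good block that starts with $f\in U$ and participation $u_j$. It ends with $f\in E_\rho$. We claim that
$$\hat u(S)\ge\frac{2}{2-\eta}\min(u_j,1-\eta).\tag{8}$$
If $X_0\ge\tau$ throughout the block, the odds $\hat u/(1-\hat u)$ at least double. Then $\hat u(S)\ge2u_j/(1+u_j)$, which gives (8). Otherwise $1-\hat u\le\xi+\tau/M$ at some moment. Then $\hat u(S)\ge1-\eta/2$, which also gives (8).

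Consequently $u_{j+1}\ge\kappa\min(u_j,1-\eta)$. As long as all blocks are good, we have
$$u_j\ge\min(\kappa^ju_0,\,1-\eta).$$
A block that starts with $f\in E_\rho$ and $u_j\ge1-\eta$ is therefore reached within $C\sum_j(\kappa^ju_0)^{-\alpha}\le Cu_0^{-\alpha}$ generations. In this block and all later ones, $\hat f\in E_{\varepsilon/2}$ and $1-\hat u\le\varepsilon/2$. Hence $f\in E_\varepsilon$ and $u\ge1-\varepsilon$.

Every block lasts at least one generation. By Lemma 1, the probability that a bad block begins by time $t\ge1$ is at most
$$\sum_{j\ge0}C\exp(-c\kappa^{qj}\Lambda_0)+Ct\exp\big(-c(1-\eta)^qM\big).$$
Take $t=e^{c'M}$ with $c'$ small, and use $\Lambda_0\le M$. ∎

### 3.2 Exit and re-entry at N

We next show that an unprofitable enterprise shrinks to order $\tau$ participants in order $\tau$ generations. At that size, every composition has a chance to appear, whatever the fee.

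**Lemma 3.** *Fix $\theta>0$.*

*(a) For each $\gamma>0$ there are $R_0\ge1$ and $C$ with the following property. If $\zeta$ is a stopping time before which $\bar F-\sigma\le-\gamma$ and $K\ge R_0\tau$, then $\mathbb E\zeta\le C\tau$.*

*(b) For each $R>0$ and each nonempty open set $O\subset(0,\infty)^k$ there are $p>0$ and $C$ with the following property. From any state with $K\le R\tau$, and under any policy, $Y=(X_1,\dots,X_k)/\tau$ enters $O$ within $C\tau$ generations with probability at least $p$.*

*Proof of (a).* For a constant $a\ge2$, define
$$D_l=\frac{(M/l)^q}{M-l+a},\qquad\varphi(K)=\sum_{R_0\tau\le l\le K}D_l .$$
Splitting the sum at $M/2$ gives $0\le\varphi\le C(M^\alpha\tau^{-\alpha}+\log M)\le C\tau$.

We have $D_{K+1}\le D_K\big(1+1/(X_0+a-1)\big)$ and $b\le CKz$. Before $\zeta$, Eq. (4) therefore yields
$$\mathcal L\varphi=bD_{K+1}-dD_K\le D_K\Big[-\gamma gKz-\theta u+k\theta z+\frac{CKz}{X_0+a-1}\Big].$$
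The two positive terms sum to at most $\gamma gKz/2$ if $R_0$ and $a$ are large. For the first term, use $gK\ge R_0^q$. For the second, use this bound and $X_0\ge K$ when $u\le1/2$, and use $g\ge2^{-\alpha}$ when $u>1/2$.

Since $gKz\ge u^qX_0$ and $u\ge u^q$, we obtain
$$\mathcal L\varphi\le-\frac{\gamma X_0/2+\theta}{X_0+a}\le-c .$$
Optional stopping proves (a).

*Proof of (b).* On bounded sets of $Y$, the quantities $a_i=\tau(P_i-\bar P)$ are bounded, because $\tau u^\alpha=(K/\tau)^\alpha$. Switches between $0$ and $i$ have total rate $2\lambda zX_i+O(1)$. Switches between two participating strategies have total rate $O(\tau^2/M)=o(\tau)$. For smooth $\Psi$, Eq. (3) and Taylor's formula thus give
$$\tau\mathcal L\Psi=\sum_i(\theta+a_iY_i)\,\partial_i\Psi+\lambda\sum_iY_i\,\partial_i^2\Psi+o(1),\tag{9}$$
uniformly on bounded sets and over all admissible fees.

Choose $y^*\in O$ and put $V(y)=\sum_i(y_i-y_i^*)^4$. Let $V_0$ be the maximum of $V$ on $\{y\ge0:\sum_i y_i\le R\}$. Consider the compact set
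$$\mathcal K=\{y\ge0:V(y)\le V_0+1\}\setminus O .$$
For $\Psi=e^{-LV}$, Eq. (9) gives $\tau\mathcal L\Psi\ge L\Psi\,(L\Gamma_2+\Gamma_1)-o(1)$ on $\mathcal K$, where
$$\Gamma_2=\lambda\sum_iy_i(\partial_iV)^2,\qquad \Gamma_1=-\sum_i\big(\theta\,\partial_iV+Cy_i|\partial_iV|+\lambda y_i\,\partial_i^2V\big).$$
If $\Gamma_2(y)=0$, then each $y_i$ equals $0$ or $y_i^*$. At least one coordinate is $0$, because $y^*\notin\mathcal K$. At such a point
$$\Gamma_1(y)=4\theta\sum_{i:\,y_i=0}(y_i^*)^3>0 .$$
By compactness, we can fix $L$ such that $L\Gamma_2+\Gamma_1>0$ on $\mathcal K$. Then $\mathcal L\Psi\ge c/\tau$ there.

Let $\zeta$ be the exit time from $\mathcal K$. Since $0<\Psi\le1$, optional stopping gives $\mathbb E\zeta\le\tau/c$ and
$$e^{-LV_0}\le\mathbb E\Psi(Y_\zeta)\le\mathbb P(Y_\zeta\in O)+e^{-L(V_0+1)} .$$
Put $2p=e^{-LV_0}-e^{-L(V_0+1)}$. Markov's inequality gives $\mathbb P(\zeta>\tau/(cp))\le p$, and (b) follows. ∎

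### 3.3 A fixed fee

With a constant fee and $\mu>0$, the process is irreducible. Let $\pi_M$ be its stationary distribution, viewed as a measure on the frequencies $x$.

**Theorem 1.** *Let the payoffs be size-independent, and fix $\sigma\in[0,W)$. Let $M\to\infty$ with $\mu\to0$ and $\log(1/\mu)=o(M)$. Then every weak limit point $\nu$ of $\pi_M$ is supported on $\{u=1\}$. Moreover, there is $\kappa>0$ such that every orbit in the support of $\nu$ satisfies*
$$\liminf_{S\to\infty}\frac1S\int_0^S\bar F\,ds\ge\sigma+\kappa .$$
*In particular, $\int u\,d\pi_M\to1$ and $\liminf_M\int\Omega\,d\pi_M>\sigma$.*

Thus a fee just below $W$ guarantees almost the value of the best stable set, whatever other attractors the game has.

*Proof.* The replicator vector field is Lipschitz in $x$, including at $\mathrm N$, because $g(u)\le Cu$. The drift of $x$ differs from it by $O(\mu)$, and the martingale part has variance $O(1/M)$ on bounded time intervals. By Gronwall's inequality, the process converges to the flow on such intervals, uniformly in the initial state. Hence $\nu$ and its support are invariant.

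For the solution of the first equation in (5) that starts at $f$, put
$$A_f(S)=\int_0^S(\bar F-\sigma)\,ds .$$
By (5), this is the increment of $\operatorname{logit}u=\log(u/(1-u))$ when $0<u<1$. Call a state *leaky* if it is $\mathrm N$, or if $\liminf_{S\to\infty}A_f(S)<\infty$. Steps 1–3 show that no leaky state lies in the support of $\nu$.

Choose a stable set $E$ with $w(E)>\sigma$, and let $U$ be its neighborhood. The compact set $G=\{f\in U,\ u\ge1/2\}$ contains no leaky state. Since $\theta=o(M)$, Lemma 2 provides a constant $c_0>0$ such that the following holds for each fixed $\eta>0$ and all large $M$:

(∗) From any state with $f\in U$ and $u\ge\eta$, the process lies in $G$ throughout $[C\eta^{-\alpha},e^{c_0M}]$ with probability at least $1/2$.

The constant $c_0$ does not depend on $\eta$. Put $\beta=c_0/6$.

*Step 1: short moves.* We show that, for small $\eta$, any state that differs from the current one in the strategies of $m\le3\eta M$ players is reached within time $2/\mu$ with probability at least $e^{-\beta M}$.

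Prescribe a sequence of $m$ switches, each from a strategy in surplus to a strategy in deficit. By (2), a prescribed switch $j\to i$ is the next jump with probability at least $cX_j(X_i+1)/M^2$, with an extra factor $\mu$ when $X_i=0$. This extra factor occurs at most $k+1$ times.

The successive values of $X_j$ for one donor strategy are distinct positive integers. So are the values of $X_i+1$ for one receiving strategy. Also, $\prod_jm_j!\ge m!/(k+1)^m$ whenever $\sum_{j=0}^km_j=m$. The prescribed sequence therefore has probability at least
$$\mu^{k+1}(cm/M)^{2m}.$$
The total jump rate is always at least $M\mu$. Given the sequence, its mean duration is thus at most $1/\mu$, and it is completed by time $2/\mu$ with probability at least $1/2$. Since $\log(1/\mu)=o(M)$, the claim holds for all sufficiently small $\eta$. Fix such an $\eta<1/4$.

*Step 2: chance imitates a slightly higher fee.* Let $(f,u)\ne\mathrm N$ be leaky. Choose $u'\in(0,1)$ with $|u'-u|<\eta$. There is a constant $A>0$ such that, for arbitrarily large $S$,
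$$\operatorname{logit}u'+A_f(S)-A\le\operatorname{logit}(\eta/2).$$
Fix such an $S$, large enough that $\sigma+A/S\le\sigma_{\max}$. Start from a population state nearest to $(f,u')$. Let $\mathbb P$ and $\mathbb Q$ be the laws of the process under the fees $\sigma$ and $\sigma+A/S$.

Let $\mathcal E$ be the event that the clock reaches $S$ by time $t_S$ and that $u\le\eta$ at that moment. By Lemma 1 and continuous dependence on initial values, $\mathbb Q(\mathcal E)\ge1/2$ for a suitable constant $t_S$ and all large $M$.

Stop when the clock reaches $S$ or at time $t_S$, whichever comes first. The fee affects only switches between $0$ and some $i\ge1$. Each such rate $r$ is at least $(\lambda-B)X_0x_i$, and its counterpart $r'$ under $\mathbb Q$ satisfies $|r'-r|=X_0x_i\,gA/(2S)$. The relative entropy of the stopped laws is therefore
$$H=\mathbb E_{\mathbb Q}\int\sum\Big(r'\log\frac{r'}r-r'+r\Big)dt\le\mathbb E_{\mathbb Q}\int\sum\frac{(r'-r)^2}{r}\,dt\le\frac{CMA^2}{S^2}\,\mathbb E_{\mathbb Q}\int g^2dt\le\frac{CMA^2}{S},$$
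where $C$ does not depend on $S$. The entropy inequality
$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le H+\log2$$
now gives $\mathbb P(\mathcal E)\ge e^{-\beta M}$, provided that $S$ was chosen large enough.

*Step 3: leaky states carry no mass.* Let $\mathcal N$ be a sufficiently small open neighborhood of a leaky state, disjoint from $G$. From any state in $\mathcal N$, consider the following succession of events.

1. A short move leads to the starting state of Step 2.
2. The event $\mathcal E$ leads to $\{u\le\eta\}$.
3. A short move leads to a state with $f\in U$ and $\eta\le u\le2\eta$.
4. The event in (∗) occurs.

If the leaky state is $\mathrm N$, we omit the first two events. In either case, with probability at least $p_M=e^{-3\beta M}/2$, the process avoids $\mathcal N$ throughout $[t_1,t_2]$, where
$$t_1=4/\mu+O(1)=e^{o(M)},\qquad t_2=e^{c_0M}.$$

Let $m^*$ be the maximum, over initial states, of the expected time spent in $\mathcal N$ during $[0,t_2]$. Apply the strong Markov property at the first visit to $\mathcal N$, and again at the first visit at least $t_1$ later. This gives $m^*\le t_1+(1-p_M)m^*$. By stationarity,
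$$\pi_M(\mathcal N)\le\frac{t_1}{p_Mt_2}=e^{-c_0M/2+o(M)} .$$
Hence $\nu(\mathcal N)=0$.

*Step 4: conclusion.* The support of $\nu$ is compact and invariant. It excludes $\mathrm N$, and $A_f(S)\to\infty$ at each of its points. Along every orbit in the support, the clock therefore tends to infinity and $u\to1$. Invariance and dominated convergence give $\int u\,d\nu=1$.

By compactness, there is $S_1$ such that each point of the support has $A_f(s)>1$ for some $s\in[1,S_1]$. Concatenating such intervals gives
$$A_f(S)\ge S/S_1-1-BS_1 .$$
This proves the claim with $\kappa=1/S_1$. Invariance then gives $\int\Omega\,d\nu\ge\sigma+\kappa$. The statements about $\pi_M$ follow by passing to convergent subsequences. ∎

### 3.4 A falling fee

Choosing a good fixed fee requires an estimate of $W$, and Theorem 1 gives no polynomial bound on the waiting time. Both difficulties disappear when the optimum is stable. As the fee descends, the optimum is the first composition to become profitable.

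**Theorem 2.** *Fix $\theta>0$, and suppose that the game has a stable optimum $E$. Let*
$$\sigma(t)=\sigma_{\max}\max(1-t/T,\,0),$$
*where $T/\tau\to\infty$ and $\log T=o(M)$. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, with probability tending to one uniformly in the initial state,*
$$f(t)\in E_\varepsilon\quad\text{and}\quad u(t)\ge1-\varepsilon\qquad\text{for all }t\in[T,e^{cM}].$$

*Proof.* Choose $\gamma\in(0,W/2)$ such that $\bar F\le W-3\gamma$ whenever $f\notin U$. The fee lies in $[W-2\gamma,W-\gamma]$ during a time window of length $\gamma T/\sigma_{\max}$. For a large constant $R\ge R_0$, put
$$G_R=\{f\in U,\ K\ge R\tau\}.$$

During the window, $\bar F-\sigma\le-\gamma$ whenever $f\notin U$. By Lemma 3(a) and Markov's inequality, the process reaches $G_R\cup\{K\le R\tau\}$ from any state within $C\tau$ generations with probability at least $1/2$. From $\{K\le R\tau\}$, apply Lemma 3(b) to
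$$O=\Big\{y\in(0,\infty)^k:\ \sum_i y_i>R,\ \ y\Big/\sum_i y_i\in\operatorname{int}_\Sigma U\Big\}.\tag{10}$$
Thus, in each subinterval of the window of length $C_R\tau$, the process visits $G_R$ with conditional probability at least $p/2$. The number of disjoint such subintervals tends to infinity. Hence $G_R$ is visited during the window with probability tending to one.

After this visit, the fee never exceeds $w(E)-\gamma$. Lemma 2 applies with $\Lambda_0\ge R^q$ and $u_0^{-\alpha}\le\tau$. The time remaining until $T$ is at least $(W-2\gamma)T/\sigma_{\max}$, which exceeds $C\tau$ for large $M$. The conclusion therefore fails with probability at most $Ce^{-cR^q}+o(1)$. The constants of Lemma 2 do not depend on $R$, so we may let $R\to\infty$. ∎

### 3.5 A fee that responds to attendance

In many social dilemmas the optimum is unstable, and the population can pass through long profitable transients that end badly. Counting the participants is enough to deal with this.

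Given a horizon $T$ and $\varepsilon\in(0,1)$, put $J=\lfloor(T/\tau)^{1/3}\rfloor$ and $\sigma_j=(1-j/J)\sigma_{\max}$. The *attendance rule* runs through rounds $j=1,\dots,J$, as follows.

1. *Closing.* Charge $\sigma_{\max}$ until $K\le\tau$.
2. *Opening.* Charge $\sigma_j$, except that $\sigma_{\max}$ is charged whenever $X_0<\tau$.
3. *Review.* If $j<J$, begin the next round at the first time, at least $J\tau$ generations after the opening, at which $u<1-\varepsilon$.

The rule depends only on $M$, $q$, $T$, $\varepsilon$, and $\sigma_{\max}$. It uses neither the payoffs nor the list of strategies.

**Theorem 3.** *Fix $\theta>0$ and $\varepsilon\in(0,1)$, and let $T/\tau\to\infty$ with $\log T=o(M)$. For every game with $W>0$ and every $\beta>0$, the attendance rule achieves the following with probability tending to one, uniformly in the initial state. Participation is at least $1-\varepsilon$ during all but a fraction $\beta$ of $[0,T]$, and*
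$$\frac1T\int_0^T\Omega\,dt\ge(1-\varepsilon)^qW-\beta .$$

The surcharge at nearly full attendance keeps some players outside, where they can be imitated. This ensures that the fees collected are matched by actual payoffs, as the next lemma states. It is proved in Appendix B.

**Lemma 4.** *Fix $\theta>0$ and let $T/\tau\to\infty$. Suppose that the policy charges $\sigma_{\max}$ whenever $X_0<\tau$. Then, for every $\beta>0$, the probability that $T^{-1}\int_0^T\bar P\,dt<-\beta$ tends to zero, uniformly in the initial state.*

*Proof of Theorem 3.* Let $\gamma\in(0,W/3)$, and choose a stable set $E$ with $w=w(E)>W-\gamma$.

First we bound the closing phases. Apply Lemma 3(a) with the margin $\sigma_{\max}-\max\bar F$. Then apply Lemma 3(b) with $O=\{y\in(0,\infty)^k:\sum_i y_i<1\}$. From any state, a closing phase thus ends within $C\tau$ generations with probability bounded away from zero. Its mean duration is therefore $O(\tau)$.

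All closing phases together have mean duration $O(J\tau)$. The waiting periods after the openings total at most $J^2\tau$. Both quantities are $o(T)$. Before the last round, $u\ge1-\varepsilon$ at all other times.

Next consider a round with $\sigma_j\in[w-2\gamma,w-\gamma]$. Fix $R\ge1$ so large that Lemma 2 applies whenever $\Lambda_0\ge R^q$, with failure probability at most $1/2$. Suppose for the moment that the fee schedule of this opening is kept forever. Apply Lemma 3(b) to the set (10), and then Lemma 2. With conditional probability at least $p/2$, we have $u\ge1-\varepsilon$ from $C\tau$ until $e^{cM}$ generations after the opening.

For large $M$, we have $J>C$ and $e^{cM}>T$. On this event the rule does keep the schedule, and the round lasts beyond $T$. There are at least $\lfloor\gamma J/\sigma_{\max}\rfloor$ such rounds. The probability that all of them end by time $T$ is at most
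$$(1-p/2)^{\lfloor\gamma J/\sigma_{\max}\rfloor}\to0 .$$

With probability tending to one, then, the last round is not reached, and the fee is at least $W-3\gamma$ throughout $[0,T]$. Moreover, $u\ge1-\varepsilon$ outside a fraction of the time that tends to zero in probability. Since $ug(u)\ge u^q$, the time average of the revenue $\sigma ug(u)$ is at least
$$(1-\varepsilon)^q(W-3\gamma)-o(1)$$
in probability. By (1) and Lemma 4, the same bound holds for the time average of $\Omega$. Choosing $\gamma<\beta/3$ completes the proof. ∎

### 3.6 The speed limit

We now show that neither knowledge of the game nor observation of the players would allow a bounded fee to work on a shorter time scale.

**Theorem 4.** *Fix $\theta>0$, a stable set $E$, and $\varepsilon>0$. There are $\rho>0$ and $C$ such that, under every policy and from every state with $f\in E_\rho$ and $u\ge1/2$,*
$$\mathbb P\big(K>0\text{ and }f\in E_\varepsilon\text{ throughout }[0,t]\big)\ge1-\frac{C(1+t)}{\tau}\qquad\text{for all }t\ge0 .$$

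*Proof.* Choose $\rho$ and $S$ such that paths from $E_\rho$ stay in $E_{\varepsilon/2}$ and lie in $E_{\rho/2}$ at time $S$. Put $\xi=\min(\rho,\varepsilon,1)/2$. As long as all blocks are good, $K>0$ and $f\in E_\varepsilon$, whatever the fee.

Count a block as bad also when it starts below the threshold of Lemma 1. After enlarging $C$, the conditional probability that block $j$ is bad is at most
$$Ce^{-c\Lambda_j}\le C'\Lambda_j^{-\alpha/q}=C'u_j^{-\alpha}/\tau,$$
where $u_j$ and $\Lambda_j$ are the values at its start.

If block $j-1$ was good, its duration was at least $cu_j^{-\alpha}$. Consider the blocks that start by time $t$ and have only good predecessors. Over these blocks, the sum of $u_j^{-\alpha}$ is therefore at most $2^\alpha+Ct$. Summing the conditional probabilities and taking expectations proves the theorem. ∎

To see that $\tau$ is the exact time scale, take a game with a stable optimum and a second stable set on which $\bar F<W$. Start near the second set with $u=1$.

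If $T=o(\tau)$, the population is still there at time $T$ with probability tending to one. No policy can then achieve the conclusion of Theorem 2 for small $\varepsilon$.

If $T=O(\tau)$, the population stays there for a fixed fraction of $[0,T]$ with probability at least $1/2$. Since $\Omega\le W$ at all times, no policy can achieve the conclusion of Theorem 3 for small $\varepsilon$ and $\beta$.

### 3.7 Classes of games

We list four applications, in each case assuming $W>0$.

1. **Institutional punishment.** In the game of [20,21], normalize the contribution to $1$, with multiplier $r>1$ and per capita penalty $\delta$. A lone defector among $m$ participants saves $1$ and is fined $m\delta$. Full cooperation is therefore a stable optimum, with $W=r-1$, when $\delta>1/q$. Full defection is stable when $\delta<1$. For $1/q<\delta<1$, the optimal time scale for establishing cooperation by fees is thus $M^{1-1/q}$. With $q=n$, this covers the whole bi-stable range. With $q=2$, the range $1/n<\delta\le1/2$ is not covered.

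2. **Minimum-effort games** [27]. A participant who chooses effort $i\in\{1,\dots,k\}$ earns $a_1$ times the lowest effort in the game, minus $a_2i$, where $a_1>a_2>0$. Every common effort is a strict equilibrium for every number of participants, and the highest effort is the unique optimum. With $q=2$, the falling fee selects it on the time scale $\sqrt M$, for every $n$ and $k$.

3. **Identical interests.** Let $q=n$, and let all members of a group receive the same payoff. Then $\bar F'=n\sum_if_i(F_i-\bar F)^2$ along (5). Rest points are critical points of the polynomial $\bar F$ on faces of $\Sigma$, so $\bar F$ takes only finitely many values on them. By LaSalle's principle, the set of global maximizers is stable. The falling fee therefore finds the global optimum, whatever local optima exist.

4. **Asymmetric games.** Any finite $n$-player game becomes symmetric, with $q=n$, if roles are assigned at random and a strategy specifies an action for each role [28]. A strict Nash equilibrium becomes a stable vertex whose value is the players' mean payoff. Theorems 1 and 3 thus apply with $W$ at least the mean payoff of the best strict Nash equilibrium.

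## 4 Discussion

We have shown that a uniform price on entry can select among the outcomes of a game, although it favors no strategy within the game. The fee acts on the number of participants, and this number determines the strength of selection relative to chance. At full participation, $\Lambda=M$, and a stable convention is effectively permanent. At about $\tau$ participants, $\Lambda$ is of order one, and conventions are easily replaced. A fee drives conventions that earn less than it toward the second regime and lets those that earn more grow into the first.

This separates the two tasks of the institution in [20,21]. Incentives are needed only to make a desirable outcome locally stable, which can be done by deterring a lone deviator in each group size that occurs. The fee then secures almost that outcome's payoff, however small its basin of attraction. The list of strategies need not be short, and the global dynamics need not be known. In contrast to [6–9], the selecting instrument does not depend on anyone's action. In contrast to [10], the players use an ordinary imitation rule.

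The results have limits. They concern the linear rule (2). Theorem 1 requires size-independent payoffs, and Theorems 2–4 require a fixed supply $\theta$ of mutants. The exponent $1-1/q$ is independent of the payoffs, but the constants depend on the game and may be large when there are many strategies. Theorems 1 and 3 give lower bounds on welfare and do not identify the convention that emerges. Finally, we have taken the institution as given. Our results show that it needs very little information, but they do not explain how it comes into being.

## Appendix A

We prove Lemma 1. Let $K_0$, $u_0$, and $\Lambda_0$ be the values at the start of the block. Stop the process when the clock reaches $S$ or when $|\log(K/K_0)|>BS+2$. Until then, $K$ and $g(u)$ are within constant factors of $K_0$ and $u_0^\alpha$. The elapsed time is therefore at most $Cu_0^{-\alpha}$.

As functions of $(X_1,\dots,X_k)$, both $f_i$ and $\log u$ have first derivatives of order $1/K$ and second derivatives of order $1/K^2$. By (3) and the bound on the total jump rate,
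$$\mathcal Lf_i=gf_i(F_i-\bar F)+O\Big(\frac{1+\theta}K\Big),\qquad \mathcal L\log u=g(1-u)(\bar F-\sigma)+O\Big(\frac{1+\theta}K\Big).$$
The error terms integrate to at most $C(1+\theta)/\Lambda_0$. This is as small as we wish if the threshold in the lemma is large enough.

The martingale parts have jumps of size at most $C/K_0\le C/\Lambda_0$. Since $\theta\le\Lambda_0\le K_0$, their predictable quadratic variations are at most
$$C(K_0+\theta)K_0^{-2}u_0^{-\alpha}\le C/\Lambda_0 .$$

We use the following inequality [29, Lemma 2.1]. A martingale that starts at zero, has jumps bounded by $a$, and has predictable quadratic variation bounded by $v$, ever exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2v+2ay))$. Thus, for any fixed $y>0$, all the martingale parts stay below $y$ in absolute value with probability at least $1-Ce^{-c\Lambda_0}$.

In the variables $(\hat f,\log\hat u)\in\Sigma\times(-\infty,0]$, the vector field (7) is Lipschitz, uniformly in the driving functions $u$ and $\sigma$. Gronwall's inequality in clock time gives
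$$|f-\hat f|+|\log(u/\hat u)|\le C\Big(y+\frac{1+\theta}{\Lambda_0}\Big)\le\xi$$
up to and including the stopping time, if $y$ is small and the threshold is large. Since $|\log(\hat u/u_0)|\le BS$ and $\xi\le1$, the process was stopped because the clock reached $S$. The block is therefore good. ∎

## Appendix B

We prove Lemma 4. Write $y=X_0$. By (4), it changes at total rate at most $C(y+1)$ and has drift
$$D=-y\bar P+\theta u-k\theta y/M .$$
For constants $a\ge2$ and $A>0$, define
$$h(y)=\log(y+a)-\frac A{y+a}.$$
On $[y-1,y+1]$ we have $|h''|\le16\,h'(y)/(y+a)$. Taylor's formula therefore gives
$$\mathcal Lh\ge\frac{\tilde D}{y+a}+\frac{A\tilde D}{(y+a)^2},\qquad\tilde D=D-\frac{C(y+1)}{y+a},\tag{11}$$
where $C$ does not depend on $a$ or $A$. The first term in (11) is at least $-\bar P-C_a/(y+a)$, where $C_a$ does not depend on $A$.

If $y<\tau$, the fee is $\sigma_{\max}$ and $u\ge1/2$. Hence $\bar P\le-c$ and $D\ge c'(y+1)$. Choose $a$ so large that $\tilde D\ge c'(y+1)/2$ in this range. The second term in (11) is then at least $Ac'/(2a(y+a))$. Choosing $A$ large gives $\mathcal Lh\ge-\bar P$.

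If $y\ge\tau$, both $C_a/(y+a)$ and the second term in (11) are $O(1/\tau)$. Thus, in every state,
$$\mathcal Lh\ge-\bar P-C/\tau .$$

The range of $h$ has length $O(\log M)$. Its martingale part $Z_t$ satisfies $\mathbb EZ_T^2\le CT$, because $(y+1)h'(y)^2$ is bounded. Integrating gives
$$\frac1T\int_0^T\bar P\,dt\ge-\frac{C\log M}T-\frac C\tau+\frac{Z_T}T .$$
Each term on the right tends to zero in probability, uniformly in the initial state. ∎
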